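# Maximum Likelihood in Covariance Reducing Models: Uniform Error Bounds and Minimax Rates with Many Populations

Claude

*Autonomous unpublished manuscript*

## Summary

A covariance reducing model confines the differences among $h$ covariance matrices of order $p$ to a subspace of dimension $d$. Cook & Forzani (2008) derived the maximum likelihood estimator of this subspace and proved it Fisher consistent. We bound its error in finite samples. For Wishart matrices with $n$ degrees of freedom in total, the information lost by the estimated reduction is, with high probability, at most of order $d\{p+(hpd)^{1/2}\}/n$. This requires that the degrees of freedom in each population exceed both $(1+\gamma)p$, for a fixed $\gamma>0$, and a large multiple of $d+\log h$. It requires nothing of the covariance matrices beyond the model. For equal sample sizes and $d\le p/2$, no estimator has a better worst-case order, and the estimator is consistent at the weakest signal for which any estimator is. An upper bound is also given for non-normal populations that satisfy a logarithmic Sobolev inequality.

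*Some key words:* Central subspace, Dimension reduction, Grassmann manifolds, Incidental parameters, Minimax rate.

## 1. Introduction

We study how accurately one can estimate the directions in which $h\ge2$ positive definite $p\times p$ covariance matrices $\Sigma_1,\ldots,\Sigma_h$ differ. The data are independent sample covariance matrices $\widetilde\Sigma_g$ on $n_g$ degrees of freedom. Put $S_g=n_g\widetilde\Sigma_g$, $n=\sum_g n_g$, $f_g=n_g/n$, $\Sigma=\sum_g f_g\Sigma_g$ and $\widehat\Sigma=\sum_g f_g\widetilde\Sigma_g$. The covariance reducing model of Cook & Forzani (2008) states that, for some orthogonal matrix $(\alpha,\alpha_0)$ with $\alpha\in\mathbb R^{p\times d}$ and $1\le d<p$,

$$\Sigma_g^{-1}\alpha_0=\Sigma^{-1}\alpha_0,\qquad g=1,\ldots,h. \tag{1}$$

For Wishart $S_g$, they showed that (1) holds exactly when the reductions $\alpha^TS_g\alpha$ are sufficient for the differences among the populations. They also showed that there is a smallest subspace $\mathcal S_\alpha=\operatorname{span}(\alpha)$ with this property, the central subspace $\mathcal C$. By their Proposition 3, the maximum likelihood estimator $\widehat{\mathcal C}$ maximizes

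$$L_d(\mathcal S)=\frac n2\log\det(\beta^T\widehat\Sigma\beta)-\sum_{g=1}^h\frac{n_g}2\log\det(\beta^T\widetilde\Sigma_g\beta) \tag{2}$$

over $d$-dimensional subspaces $\mathcal S=\operatorname{span}(\beta)$. Their Proposition 4 shows that this estimator is Fisher consistent. Schott (2012) gave another derivation and showed that no special numerical method is needed when $h=2$. Related criteria are used in regression (Cook & Forzani, 2009) and in stationary subspace analysis (von Bünau et al., 2009). We know of no finite-sample bound for the maximizer of (2) that allows $p$, $d$ and $h$ to be large.

More is known about neighbouring problems. Lin et al. (2021) and Huang, Tian & Lin (2023) found minimax rates for sliced inverse regression, which uses conditional means. Franks & Hoff (2019) and Yoon et al. (2026) studied shared subspaces of spiked covariance matrices with a spherical background. Zhou et al. (2026) obtained the parametric rate for an invariant subspace under a local regularity assumption.

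The closest work is that of Agterberg (2026), who considered $h$ low-rank matrices with a common column space, observed in additive Wigner noise. Write $\lambda$ for the signal strength, defined for our model in §2·2. In our notation, his estimator has squared angular error of order $pd/(n\lambda)$, times a squared condition number, when $n\lambda$ is at least of order $d^2ph^{1/2}$ and further conditions hold. His estimator can be computed in polynomial time, which we do not claim for $\widehat{\mathcal C}$.

Under the sample size condition stated in the Summary, we show that the squared angular error of $\widehat{\mathcal C}$ for Wishart data is at most of order

$$\frac{pd}{n\lambda}\Big(1+\frac{hd}{n\lambda}\Big).$$

This holds at every signal strength and involves no condition number. We also bound the information lost by $\widehat{\mathcal C}$ uniformly over the whole model. For equal sample sizes and $d\le p/2$ the information bound is of optimal order, and so is the angular bound, truncated at $d$, when $\lambda\le1/12$. Two-term rates of this type are known in matrix denoising (Cai & Zhang, 2018), and a related phase transition occurs in multitask learning (Cai, Chakraborty & Kpotufe, 2026). The difficulty here is that (2) is nonlinear in the data and each population has its own geometry, which can be arbitrarily far from that of the others.

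The loss and the signal strength are defined in §2. The main result is in §3, and §4 contains the lower bounds. Non-Wishart data are treated in §5. All proofs are in the Appendix.

We write $\mathcal G_{(d,p)}$ for the set of $d$-dimensional subspaces of $\mathbb R^p$. Basis matrices $\beta$ have orthonormal columns, and $(\beta,\beta_0)$ is an orthogonal matrix. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Lipschitz constants refer to the Frobenius norm. Inequalities between symmetric matrices are in the positive semi-definite order, and functions of such matrices act on their eigenvalues. For a complex matrix, $z^T$ is the transpose and $z^*$ the conjugate transpose. Positive constants $c$ and $C$ may change from line to line.

## 2. Population results

### 2·1. *Lost information*

Throughout, $\mathcal S_\alpha\in\mathcal G_{(d,p)}$ satisfies (1). Thus $d\ge\dim(\mathcal C)$, and $d$ may be overspecified. The population version of $L_d/n$ is

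$$K_d(\mathcal S)=\frac12\log\det(\beta^T\Sigma\beta)-\sum_g\frac{f_g}2\log\det(\beta^T\Sigma_g\beta).$$

We measure the information lost by reducing to $\mathcal S$ with

$$D(\mathcal S)=2\{K_d(\mathcal S_\alpha)-K_d(\mathcal S)\}. \tag{3}$$

For Wishart data, $nD(\mathcal S)/2$ is the Kullback–Leibler divergence from the true distribution to the nearest Wishart model in which $\mathcal S$ gives a sufficient reduction. This is because the expected log likelihood is obtained, up to a constant, by replacing $\widetilde\Sigma_g$ with $\Sigma_g$.

We also use $\rho^2(\mathcal S)\in[0,d]$, the sum of the squared sines of the principal angles between $\Sigma^{1/2}\mathcal S$ and $\Sigma^{1/2}\mathcal S_\alpha$. Both losses are invariant under $\Sigma_g\to A\Sigma_gA^T$, $\mathcal S\to A^{-T}\mathcal S$, for nonsingular $A$.

### 2·2. *Signal strength*

Let $\lambda$ be the $d$th largest eigenvalue of

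$$H=-\sum_g f_g\log(\Sigma^{-1/2}\Sigma_g\Sigma^{-1/2}). \tag{4}$$

It has the same invariance. The following proposition makes Fisher consistency quantitative.

**PROPOSITION 1.** *Suppose that (1) holds. Then $H\ge0$ and $\operatorname{span}(H)=\Sigma^{1/2}\mathcal C$, so $\lambda>0$ if and only if $d=\dim(\mathcal C)$. Moreover, $D(\mathcal S)\ge\lambda\rho^2(\mathcal S)$ for all $\mathcal S\in\mathcal G_{(d,p)}$.*

For example, if $d=1$ and $\Sigma_g=I_p+\sigma_g^2\alpha\alpha^T$, then $\lambda$ is the logarithm of the ratio of the weighted arithmetic and geometric means of the numbers $1+\sigma_g^2$.

## 3. Accuracy of $\widehat{\mathcal C}$ with $d$ specified

Our main result bounds the likelihood on the whole Grassmann manifold.

**PROPOSITION 2.** *For each $\gamma>0$ there are constants $C_0$ and $C$, depending only on $\gamma$, with the following property. Suppose that the $S_g$ are independent Wishart matrices, that (1) holds, that $x>0$, and that*

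$$n_g\ge\max\{(1+\gamma)p,\;C_0(d+\log h+x)\},\qquad g=1,\ldots,h. \tag{5}$$

*Then for each fixed $t\ge1$, with probability at least $1-4e^{-x}$, every $\mathcal S\in\mathcal G_{(d,p)}$ satisfies*

$$2\{L_d(\mathcal S)-L_d(\mathcal S_\alpha)\}\le-\frac n2D(\mathcal S)+C\Big\{td(p+x)+\frac{hd}{t}\rho^2(\mathcal S)\Big\}. \tag{6}$$

The estimator does not depend on $t$, so $t$ can be chosen to suit the true parameters. With the convention $1/0=\infty$, define

$$r(\lambda)=\frac{pd}n\Big[1+\min\Big\{\Big(\frac{hd}p\Big)^{1/2},\frac{hd}{n\lambda}\Big\}\Big].$$

**COROLLARY 1.** *Under the conditions of Proposition 2, with probability at least $1-4e^{-x}$,*

$$D(\widehat{\mathcal C})\le C\Big(1+\frac xp\Big)r(\lambda)\le C\Big(1+\frac xp\Big)\frac{d\{p+(hpd)^{1/2}\}}n \tag{7}$$

*and, if $d=\dim(\mathcal C)$,*

$$\rho^2(\widehat{\mathcal C})\le C\Big(1+\frac xp\Big)\frac{pd}{n\lambda}\Big(1+\frac{hd}{n\lambda}\Big). \tag{8}$$

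*On the same event these bounds hold for every subspace whose likelihood is at least $L_d(\mathcal S_\alpha)$.*

The last expression in (7) does not involve the $\Sigma_g$. The eigenvalues of $\Sigma^{-1}\Sigma_g$ are not assumed to be bounded away from zero, one or infinity, and the sample sizes may be unequal.

The model has of order $p^2$ parameters in $\Sigma$ and $hd^2$ parameters in the matrices $\alpha^T\Sigma_g\alpha$. Neither count enters (7) additively. When $hd\le p$ the bound is of order $pd/n$. When $hd>p$ it is of the order of the geometric mean of $pd/n$ and $hd^2/n$.

The proof extends the random part of (2) to complex bases. Its value at a real subspace is then its average over a complex ball, so one integral of its exponential controls all subspaces at once. Integrating an exponential bound against a prior is the PAC-Bayesian device used for random matrices by Audibert & Catoni (2011) and Oliveira (2016). The shape of the balls solves a fixed point equation modelled on those of Lewis (1978) and Tyler (1987). With this shape, the populations together have few extreme directions, and those are removed by perturbations of low rank.

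## 4. Lower bounds

Let $\mathcal P(\lambda_0)$ be the set of Wishart models with $\dim(\mathcal C)=d$, $\lambda\ge\lambda_0$, $\Sigma=I_p$ and $I_p/2\le\Sigma_g\le3I_p/2$. The next proposition shows that Corollary 1 cannot be improved in order even on this class.

**PROPOSITION 3.** *Suppose that $n_1=\cdots=n_h\ge p$, $d\le p/2$ and $0\le\lambda_0\le1/12$. There is an absolute constant $c>0$ such that every estimator $\widetilde{\mathcal C}$ with values in $\mathcal G_{(d,p)}$ satisfies*

$$\sup_{\mathcal P(\lambda_0)}\operatorname{pr}\{D(\widetilde{\mathcal C})\ge c\,r(\lambda_0)\}\ge\frac18 \tag{9}$$

*and, if $\lambda_0>0$,*

$$\sup_{\mathcal P(\lambda_0)}\operatorname{pr}\Big[\rho^2(\widetilde{\mathcal C})\ge c\min\Big\{d,\frac{pd}{n\lambda_0}\Big(1+\frac{hd}{n\lambda_0}\Big)\Big\}\Big]\ge\frac18. \tag{10}$$

Take $\lambda_0=0$ and, say, $x=4$. When the conditions of both propositions hold, $d\{p+(hpd)^{1/2}\}/n$ is the minimax rate in probability for the lost information over the entire model, and maximum likelihood attains it. The two propositions also locate the threshold for consistency.

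**COROLLARY 2.** *Fix $\gamma>0$. Consider a sequence of Wishart problems with equal sample sizes, $d\le p/2$, $0<\lambda_0\le1/12$ and $n_g\ge\max\{(1+\gamma)p,2C_0(d+\log h)\}$. All of $p,d,h,n$ and $\lambda_0$ may vary. The following statements are equivalent.*

*(i). Some estimator has $\rho^2/d\to0$ in probability, uniformly over the models (1) with $\lambda\ge\lambda_0$.*

*(ii). The maximum likelihood estimator has this property.*

*(iii). $n\lambda_0/\{p+(hpd)^{1/2}\}\to\infty$.*

## 5. Central mean subspaces

Without Wishart distributions, (1) is still a model for the $\Sigma_g$. Cook & Forzani (2008) called the smallest subspace satisfying it the central mean subspace, and proposed estimating it by a maximizer $\widehat{\mathcal M}$ of (2). Proposition 1 applies to this subspace unchanged.

Suppose that

$$S_g=\Sigma_g^{1/2}Z_g^TZ_g\Sigma_g^{1/2},\qquad \mathbb E(Z_g^TZ_g)=n_gI_p, \tag{11}$$

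where the $Z_g\in\mathbb R^{n_g\times p}$ are independent. Suppose also that each $Z_g$ satisfies the logarithmic Sobolev inequality

$$\mathbb E(f^2\log f^2)-\mathbb E(f^2)\log\mathbb E(f^2)\le2\vartheta\,\mathbb E\|\nabla f\|_F^2 \tag{12}$$

for locally Lipschitz functions $f$ of $Z_g$, where $\|\nabla f\|_F$ denotes the local Lipschitz constant. The Wishart case has standard normal $Z_g$ and $\vartheta=1$. Inequality (12) is preserved by products and by linear contractions. It therefore covers the usual sample covariance matrices whenever it holds for a single standardized observation, as it does for strongly log-concave laws and for independent uniform coordinates.

**PROPOSITION 4.** *Assume (1), (11) and (12). There are constants $C_0$ and $C$, depending only on $\vartheta$, such that if $x>0$ and all $n_g\ge C_0(p+\log h+x)$, then with probability at least $1-4e^{-x}$,*

$$\lambda\rho^2(\widehat{\mathcal M})\le D(\widehat{\mathcal M})\le Cd(p+x+hd)/n.$$

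The Wishart rate thus persists when $hd\le p$. Normality gives the better bound for larger $h$ because it makes the bias of $\log\det(\beta^T\widetilde\Sigma_g\beta)$ independent of $\beta$.

## 6. Discussion

Our results concern the global maximizer of (2), or any subspace with likelihood at least that of the truth. They do not show how to find one. The evidence for a computational gap given by Agterberg (2026) suggests that this may be hard near the threshold in Corollary 2 when $h$ is large.

We have not determined the best constants, or the minimax rate for unequal sample sizes or for $d>p/2$. Some lower bound on $n_g/p$ is needed for maximum likelihood, since (2) is unbounded when some $n_g<p\le n$. Our constants deteriorate as $\gamma\to0$, and we do not know whether the second requirement in (5) can be removed. Proposition 4 assumes more about the distributions than Fisher consistency does, and we do not claim that its term $hd^2/n$ is optimal.

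## Appendix

### *Proofs*

By invariance we take $\Sigma=I_p$ and $\alpha=(I_d,0)^T$, except that $\alpha$ varies in the proof of Proposition 3. Then (1) gives $\Sigma_g=\operatorname{diag}(M_g,I_{p-d})$ with $\sum_gf_gM_g=I_d$. Put

$$Q=\alpha\alpha^T,\qquad N_g=M_g+M_g^{-1}-2I.$$

For $\mathcal S$ with basis matrix $\beta$, put $P=\beta\beta^T$ and $B=\alpha^T(I-P)\alpha$, and write $D$ and $\rho$ without their argument. Then $0\le B\le I$ and $\rho^2=\operatorname{tr}B$. For $M>0$ define

$$\varphi(M)=\operatorname{tr}\{B(M-I)\}+\log\det\{I+B^{1/2}(M^{-1}-I)B^{1/2}\},\qquad D_g=\varphi(M_g).$$

The identity $\det(\beta^T\Sigma_g\beta)=\det(\Sigma_g)\det(\beta_0^T\Sigma_g^{-1}\beta_0)$ (Cook & Forzani, 2008, Proposition A2) shows that $D=\sum_gf_gD_g$.

We need a form of Jensen's inequality. If $X>0$ and $0\le J\le I$, then

$$\log\det\{I+J^{1/2}(X-I)J^{1/2}\}\ge\operatorname{tr}(J\log X). \tag{A1}$$

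Indeed, the matrix in braces is $V^T\operatorname{diag}(X,I)V$, where $V=(J^{1/2},(I-J)^{1/2})^T$ has orthonormal columns. Apply the scalar inequality along each of its eigenvectors and add. We also use the subadditivity of $X\mapsto\log\det(I+X)$ on positive semi-definite matrices.

**PROPOSITION A1.** *Let $M>0$ and $N=M+M^{-1}-2I$. Then*

*(i). $\varphi(M)\ge\operatorname{tr}\{B(M-I-\log M)\}\ge\operatorname{tr}\{B(M^{1/2}-I)^2\}$,*

*(ii). $\log\det(I+B^{1/2}NB^{1/2})\le4\varphi(M)$.*

*Proof of Proposition A1.* Part (i) follows from (A1) and $y-1-\log y\ge(y^{1/2}-1)^2$.

For (ii), let $M_+=\max(M,I)$ and $M_-=\min(M,I)$, and define $N_\pm$ from $M_\pm$ as $N$ is defined from $M$. Then $N=N_++N_-$. Put

$$X_1=B^{1/2}(M_-^{-1}-I)B^{1/2},\qquad X_2=B^{1/2}(I-M_+^{-1})B^{1/2}.$$

We have $X_1\ge0$ and $0\le X_2<I$, so

$$\det(I+X_1-X_2)=\det(I+X_1)\det\{I-X_2^{1/2}(I+X_1)^{-1}X_2^{1/2}\}\ge\det(I+X_1)\det(I-X_2).$$

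Hence $\varphi(M)\ge\varphi(M_+)+\varphi(M_-)$. By subadditivity it is enough to prove (ii) for $M_+$ and $M_-$ separately.

For $y\ge1$ we have $y+y^{-1}-2\le2(y-1-\log y)$. Part (i) then gives $\operatorname{tr}(BN_+)\le2\varphi(M_+)$, which settles the first case.

For the second, define $X$ by $M_-^{-1}-I=N_-/4+3(X-I)/4$. An eigenvalue $1-e$ of $M_-$, with $0\le e<1$, corresponds to the eigenvalue

$$1+4e/3+e^2+e^3+\cdots\ge\exp(4e/3)$$

of $X$. Concavity of $\log\det$ and (A1) give

$$\log\det(I+X_1)\ge\tfrac14\log\det(I+B^{1/2}N_-B^{1/2})+\operatorname{tr}\{B(I-M_-)\},$$

which is (ii) for $M_-$. $\square$

*Proof of Proposition 1.* We have $H=\sum_gf_g(\Sigma_g-I-\log\Sigma_g)\ge0$. Its null space consists of the vectors fixed by every $\Sigma_g$, which is $\mathcal C^\perp$ by (1). Proposition A1(i) gives $D\ge\operatorname{tr}(B\alpha^TH\alpha)\ge\lambda\rho^2$. $\square$

We prove Propositions 2 and 4 together, using representation (11). Until that proof is complete, the conditions of one of them are in force, $C_0$ is sufficiently large, and constants depend only on $\gamma$ or $\vartheta$. Bobkov & Götze (1999, Theorem 2.1) showed that (12) implies

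$$\mathbb E\exp(f-\mathbb Ef)\le\mathbb E\exp(\vartheta\|\nabla f\|_F^2). \tag{A2}$$

In particular, a centred $\ell$-Lipschitz function of $Z_g$ is sub-Gaussian with variance proxy $2\vartheta\ell^2$. For the elementary facts about sub-Gaussian variables, nets and norms of random matrices used below, see Vershynin (2018, Chs. 2 and 4).

Let $W_g=Z_g^TZ_g/n_g$. Given $\kappa\ge2$, let $I+E_g$ be the matrix obtained by moving each eigenvalue of $W_g$ to the nearest point of $[\kappa^{-1},\kappa]$. Put $\varepsilon=1/(16\kappa)$.

**PROPOSITION A2.** *There is a constant $\kappa\ge2$ for which the following hold.*

*(i). With probability at least $1-e^{-x}$, $W_g=I+E_g$ and $\|QE_gQ\|\le\varepsilon$ for all $g$.*

*(ii). The map $Z_g\mapsto E_g$ is $Cn_g^{-1/2}$-Lipschitz, and $\sum_gn_g\|\mathbb EE_g\|\le C$.*

*(iii). For fixed complex matrices $X_1,X_2$, $\;n_g\mathbb E\|X_1E_gX_2\|_F^2\le C\|X_1\|_F^2\|X_2\|_F^2$.*

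*(iv). If fixed matrices $X_g\in\mathbb R^{p\times p}$ satisfy $\sum_gf_gX_gX_g^T\le I$, then $\|\sum_gf_gX_gE_g\|^2\le C(p+x)/n$ with probability at least $1-e^{-x}$.*

*Proof of Proposition A2.* For a unit vector $y$, the function $\|Z_gy\|$ is 1-Lipschitz with second moment $n_g$. Let $0<e<1$ and $n_g\ge C/e^2$. By a $1/4$-net argument, the compression of $W_g-I$ to a fixed $k$-dimensional subspace has norm above $e$ with probability at most $2\cdot9^k\exp(-ce^2n_g)$.

Under the conditions of Proposition 4, take $k=p$, $e=1/2$ and $\kappa=2$. In the Wishart case, the singular values of $Z_g$ are within $p^{1/2}+v$ of $n_g^{1/2}$ with probability at least $1-2\exp(-v^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). There we take $v=n_g^{1/2}\{1-(1+\gamma)^{-1/2}\}/2$ and choose $\kappa$ accordingly. In both cases

$$\operatorname{pr}(W_g\ne I+E_g)\le2\exp(-cn_g).$$

The net bound with $k=d$ and $e=\varepsilon$, followed by a union bound over $g$, completes (i).

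A Lipschitz function of a real variable acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Apply this to the truncation of $y^2/n_g$ to $[\kappa^{-1},\kappa]$ and to the symmetric matrix with zero diagonal blocks and off-diagonal blocks $Z_g,Z_g^T$. This gives the first part of (ii).

Since $\mathbb EW_g=I$ and $\mathbb E(y^TW_gy)^2\le C$, the Cauchy–Schwarz inequality gives $\|\mathbb EE_g\|\le C\exp(-cn_g/2)$. The second part of (ii) follows because $n_g\ge C_0\log h$.

By (ii), $\mathbb E|y_1^TE_gy_2|^2\le C\|y_1\|^2\|y_2\|^2/n_g$ for complex vectors $y_1,y_2$. Summing over entries gives (iii).

For (iv), let $y_1,y_2$ be real unit vectors. The sum $\sum_gf_gy_1^TX_gE_gy_2$ has mean at most $(\sum_gf_g\|\mathbb EE_g\|^2)^{1/2}\le Cn^{-1/2}$ in absolute value. Its variance proxy is at most $C\sum_gf_g^2\|X_g^Ty_1\|^2/n_g\le C/n$. A union bound over two $1/4$-nets finishes the proof. $\square$

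Put $\Xi=\sum_gf_g\Sigma_g^{1/2}E_g\Sigma_g^{1/2}$ and $\Xi_0=\sum_gf_gE_g$. Let $P_g$ be the orthogonal projection onto $\Sigma_g^{1/2}\mathcal S$. On the event in Proposition A2(i) we have $\widehat\Sigma=I+\Xi$, and

$$2\{L_d(\mathcal S)-L_d(\mathcal S_\alpha)\}=-nD+R_1+R_2, \tag{A3}$$

where

$$\begin{aligned}
R_1&=n[\log\det(I+P\Xi)-\log\det(I+Q\Xi)-\operatorname{tr}\{(P-Q)\Xi_0\}],\\
R_2&=\sum_gn_g[\operatorname{tr}\{(P-Q)E_g\}-\log\det(I+P_gE_g)+\log\det(I+QE_g)].
\end{aligned}$$

**PROPOSITION A3.** *With probability at least $1-3e^{-x}$, the event in Proposition A2(i) occurs and $R_1\le nD/4+Cd(p+x)$ for all $\mathcal S$.*

*Proof of Proposition A3.* Let $\Delta_g=\Sigma_g^{1/2}-I$, so that $\Delta_g=Q\Delta_gQ$. Let

$$H_1=\sum_gf_g\Delta_g^2=2I-2\sum_gf_g\Sigma_g^{1/2}\le2I.$$

Proposition A1(i) gives $\operatorname{tr}\{(I-P)H_1\}\le D$. Define $\Upsilon=\sum_gf_gH_1^{-1/2}\Delta_gE_g$, using the Moore–Penrose inverse. It has rank at most $d$, and $\Xi=\Xi_1+\Xi_2$ with

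$$\Xi_1=\Xi_0+H_1^{1/2}\Upsilon+\Upsilon^TH_1^{1/2},\qquad \Xi_2=\sum_gf_g\Delta_gE_g\Delta_g.$$

By Proposition A2(i) and (iv), with the stated probability the event in (i) occurs and $\|\Upsilon\|^2+\|\Xi_1\|^2\le C(p+x)/n$.

Since $(P-Q)Q=-(I-P)Q$ and $\|QE_gQ\|\le\varepsilon$,

$$\operatorname{tr}\{(P-Q)(\Xi-\Xi_0)\}\le2(dD)^{1/2}\|\Upsilon\|+\varepsilon D\le(1/8+\varepsilon)D+8d\|\Upsilon\|^2.$$

Write $(I-P)\Xi_2$ as the block row with blocks $f_g^{1/2}(I-P)\Delta_gE_gQ$ times the block column with blocks $f_g^{1/2}\Delta_g$. This gives $\|(I-P)\Xi_2\|_F^2\le2\varepsilon^2D$. Consequently

$$\begin{aligned}
\|\Xi(P-Q)\Xi\|_*&\le2d\|\Xi_1\|^2+2d^{1/2}\|\Xi_1\|\,\|(I-P)\Xi_2\|_F+\|(I-P)\Xi_2\|_F^2\\
&\le3d\|\Xi_1\|^2+4\varepsilon^2D.
\end{aligned}$$

For $0\le u\le1$ let $Q_u=Q+u(P-Q)$. Then

$$\frac{\partial}{\partial u}\log\det(I+Q_u\Xi)=\operatorname{tr}\{(P-Q)(\Xi-\Xi X_u\Xi)\},$$

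where $X_u=Q_u^{1/2}(I+Q_u^{1/2}\Xi Q_u^{1/2})^{-1}Q_u^{1/2}$. Since $I+\Xi\ge I/\kappa$, we have $\|X_u\|\le\kappa$. Integration gives

$$R_1/n\le\operatorname{tr}\{(P-Q)(\Xi-\Xi_0)\}+\kappa\|\Xi(P-Q)\Xi\|_*.$$

The conclusion follows because $\varepsilon+4\kappa\varepsilon^2\le1/8$. $\square$

To bound $R_2$ we first choose a common scale for all populations.

**PROPOSITION A4.** *Let $\tau>0$ and $\omega\ge1$. There are a matrix $\Omega\ge\omega I_d$ and nonsingular matrices $F_g\in\mathbb R^{d\times d}$ such that, with $A_g=\Omega^{-1/2}N_g\Omega^{-1/2}$ and $j_g=\operatorname{tr}\{A_g(I+A_g)^{-1}\}$,*

*(i). $\sum_gn_gj_g\le\tau d$,*

*(ii). $\log\det(I+\Omega^{1/2}B\Omega^{1/2})\le\omega\rho^2+4nD/\tau$ for all $\mathcal S$,*

*(iii). $\operatorname{rank}(F_g-M_g^{1/2})\le6j_g$, and $\|\Omega^{-1/2}y\|/2\le\|F_gy\|\le3\|\Omega^{1/2}y\|$ for all $y$.*

*Proof of Proposition A4.* The map

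$$\Omega\mapsto\omega I+\sum_g\frac{n_g}\tau\{N_g-N_g(N_g+\Omega)^{-1}N_g\}$$

is continuous and sends the compact convex set $\{\omega I\le\Omega\le\omega I+\sum_gn_gN_g/\tau\}$ into itself. By Brouwer's theorem it has a fixed point. With $J_g=A_g(I+A_g)^{-1}$, this point satisfies

$$\omega\Omega^{-1}+\sum_g\frac{n_g}\tau J_g=I,\qquad \Omega^{1/2}J_g\Omega^{1/2}\le N_g. \tag{A4}$$

Taking traces gives (i).

Let $X=\Omega^{1/2}B\Omega^{1/2}$. By (A1), (A4) and Proposition A1(ii),

$$\operatorname{tr}\{J_g\log(I+X)\}\le\log\det(I+J_g^{1/2}XJ_g^{1/2})\le\log\det(I+B^{1/2}N_gB^{1/2})\le4D_g.$$

Also $\operatorname{tr}\{\Omega^{-1}\log(I+X)\}\le\operatorname{tr}B$. Multiplying the equality in (A4) by $\log(I+X)$ and taking traces gives (ii).

Let $k\le2j_g$ be the number of eigenvalues of $A_g$ above 1. Since $M_g^{\pm1}\le N_g+2\Omega$, the matrix $M_g^{1/2}\Omega^{-1/2}$ has at most $k$ singular values above 2, and $M_g^{1/2}\Omega^{1/2}$ has at most $k$ below $1/2$.

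Lower the singular values of $M_g^{1/2}\Omega^{-1/2}$ that exceed 2 to 2, and call the result $F'\Omega^{-1/2}$. Then $F'-M_g^{1/2}$ has rank at most $k$, so $F'\Omega^{1/2}$ has at most $2k$ singular values below $1/2$. Raise these to $1/2$, and call the result $F_g\Omega^{1/2}$. The total change has rank at most $3k$, and $\|F_g\Omega^{-1/2}\|\le2+\|\Omega^{-1}\|/2\le3$. This proves (iii). $\square$

Put $G_g=\operatorname{diag}(F_g,I_{p-d})$ and $\Lambda=\operatorname{diag}(\Omega^{-1/2},I_{p-d})$. For $z\in\mathbb C^{p\times d}$ let $b=\alpha+\Lambda z\Omega^{-1/2}$. Where the inverses exist, define

$$P(z)=b(b^Tb)^{-1}b^T,\qquad \Pi_g(z)=G_gb(b^TG_g^TG_gb)^{-1}b^TG_g^T.$$

These are complex symmetric idempotent matrices of rank $d$, and they are holomorphic in $z$.

By the polar decomposition, each $\mathcal S$ has a basis matrix $\beta$ whose upper $d\times d$ block is $\beta_1=(I-B)^{1/2}$. Its lower block satisfies $\beta_2^T\beta_2=B$. Fix such a basis, and define the real matrix $\xi=\xi(\mathcal S)$ by $\beta=\alpha+\Lambda\xi\Omega^{-1/2}$. Note that

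$$0\le I-\beta_1\le B,\qquad(\beta-\alpha)^T(\beta-\alpha)=2(I-\beta_1)\le2B. \tag{A5}$$

No constant in the next two propositions depends on $\tau$ or $\omega$.

**PROPOSITION A5.** *There is a constant $r_0\in(0,1/2]$ such that, for every $\mathcal S$ and every $z$ with $\|z-\xi\|\le r_0$, the matrices $P(z)$ and $\Pi_g(z)$ exist and*

*(i). $\|P(z)\|\le2$, $\;\|\Pi_g(z)\|\le2$ and $\|\{I+\Pi_g(z)E_g\}^{-1}\|\le4\kappa^2$,*

*(ii). $\|P(z)-Q\|_F^2\le C(\rho^2+d/\omega)$ and $\|\Pi_g(z)-P(z)\|_F^2\le C(D_g+j_g)$,*

*(iii). $\log\det(I+z^*z)\le d+3\omega\rho^2+12nD/\tau$.*

*Proof of Proposition A5.* Write $z=\xi+\zeta$ and omit the index $g$ on matrices. By (A5) and Proposition A4(iii),

$$\|\Omega^{-1/2}y\|\le\|\Omega^{-1/2}\beta_1y\|+\|(I-\beta_1)y\|\le2\|F\beta_1y\|+\|\beta_2y\|\le3\|G\beta y\|.$$

Also $\|G\Lambda\|\le3$. Hence $Gb(\beta^TG^TG\beta)^{-1/2}=u+e$, where $u$ is a real basis matrix for $G\mathcal S$ and $\|e\|\le9r_0$. For $r_0$ sufficiently small, $\Pi(z)$ therefore exists and $\|\Pi(z)-uu^T\|\le1/(4\kappa^3)$. The same argument with $F=I$ applies to $P(z)$.

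For any real basis matrix $u$,

$$\|(I+uu^TE)^{-1}\|=\|I-u\{u^T(I+E)u\}^{-1}u^TE\|\le2\kappa^2. \tag{A6}$$

Since $\|E\|\le\kappa$, a Neumann series completes (i).

For (ii), we first show that complex symmetric idempotents $P_1,P_2$ of equal rank and of norm at most 2 satisfy

$$\|P_2-P_1\|_F\le7\|(I-P_1)P_2\|_F. \tag{A7}$$

Let $O_1,O_2$ be the Hermitian projections onto their ranges. Then

$$(I-P_2)P_1=(I-P_2)(I-O_2)O_1P_1,\qquad (I-O_1)O_2=(I-O_1)(I-P_1)P_2O_2.$$

Equality of the ranks gives $\|(I-O_2)O_1\|_F=\|(I-O_1)O_2\|_F$. Hence $\|(I-P_2)P_1\|_F\le6\|(I-P_1)P_2\|_F$. Now (A7) follows from $P_2-P_1=(I-P_1)P_2-\{(I-P_2)P_1\}^T$.

Since $P(z)b=b$, we have $\{I-P(z)\}\alpha=-\{I-P(z)\}(b-\alpha)$. By (A5), $\|b-\alpha\|_F^2\le4\rho^2+2d/\omega$. With (A7) this proves the first bound in (ii).

For the second, the range of $G^{-1}\Pi(z)$ is that of $P(z)$, so

$$\{I-P(z)\}\Pi(z)=\{I-P(z)\}(I-G^{-1})\Pi(z)=-\{I-P(z)\}(b-\alpha)(I-F^{-1})\alpha^T\Pi(z).$$

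For a matrix $X$ with singular values $s_i$, let

$$T(X)=\sum_i\min(1,s_i^2)=\min_{X'}\{\operatorname{rank}(X')+\|X-X'\|_F^2\}.$$

The second expression shows that $T(X_1+X_2)\le2T(X_1)+2T(X_2)$. Multiplication by a matrix of bounded norm increases $T$ by at most a constant factor, and $\|X\|_F^2\le\max(1,\|X\|^2)T(X)$. Thus (A7) gives

$$\|\Pi(z)-P(z)\|_F^2\le C\,T\{(b-\alpha)(I-F^{-1})\}.$$

The argument of $T$ equals

$$(\beta-\alpha)(I-M^{-1/2})+\Lambda\zeta\Omega^{-1/2}(I-M^{-1/2})+(b-\alpha)(M^{-1/2}-F^{-1}).$$

We have $(I-M^{-1/2})^2\le N$. By (A5) and Proposition A1(ii), the first term has $T\le C\log\det(I+B^{1/2}NB^{1/2})\le CD_g$. The second has $T\le T(A_g^{1/2})\le2j_g$. The third has rank at most $6j_g$. This proves (ii).

For (iii), let $X=\Omega^{1/2}B\Omega^{1/2}$ and $X'=\Omega^{1/2}(I-\beta_1)\Omega^{1/2}$. Then $0\le X'\le X$ and $\xi^T\xi=X'^2+X$. By subadditivity,

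$$\log\det(I+\xi^T\xi)\le2\log\det(I+X')+\log\det(I+X)\le3\log\det(I+X).$$

Now use $I+z^*z\le2(I+\xi^T\xi)$ and Proposition A4(ii). $\square$

Let $\mathcal U\subset\mathbb C^{p\times d}$ be the union over $\mathcal S$ of the open balls $\|z-\xi(\mathcal S)\|<r_0$. For $z\in\mathcal U$ put $Y(z)=\sum_gY_g(z)$, where

$$Y_g(z)=n_g\big[\operatorname{Re}\operatorname{tr}\{(P(z)-Q)E_g\}-\log|\det\{I+\Pi_g(z)E_g\}|+\log\det(I+QE_g)\big].$$

**PROPOSITION A6.** *There are constants $c_1$ and $C_1$ such that, for every $\mathcal S$, $\|z-\xi\|<r_0$ and $0<s\le c_1$,*

$$\psi(z):=\log\mathbb E\exp[s\{Y(z)-\mathbb EY(z)\}]\le C_1s^2\{nD+\tau d+hd(\rho^2+d/\omega)\}.$$

*Proof of Proposition A6.* Write $\Pi=\Pi_g(z)$, $E=E_g$ and $\Theta=\Pi-Q$. The derivative of $Y_g(z)$ with respect to $E$ in the direction $\dot E$ is $n_g\operatorname{Re}\operatorname{tr}(\Gamma\dot E)$, where

$$\begin{aligned}
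\Gamma&=P(z)-Q-(I+\Pi E)^{-1}\Pi+Q(I+EQ)^{-1}\\
&=P(z)-\Pi+\Theta-(I+\Pi E)^{-1}\Theta(I+EQ)^{-1}\\
&=P(z)-\Pi+(I+\Pi E)^{-1}\{\Pi E\Theta+\Theta EQ(I+EQ)^{-1}\}.
\end{aligned}$$

By Propositions A2(ii) and A5(i), and by (A6), the gradient with respect to $Z_g$ satisfies

$$\|\nabla Y_g(z)\|_F^2\le Cn_g\|P(z)-\Pi\|_F^2+Cw^2,\qquad w=n_g^{1/2}(\|\Theta E\Pi\|_F+\|\Theta EQ\|_F).$$

Proposition A2(iii) gives $(\mathbb Ew)^2\le Cd\|\Theta\|_F^2$. The function $w$ is $C\|\Theta\|$-Lipschitz, and $\|\Theta\|\le\min(3,\|\Theta\|_F)$. Its sub-Gaussian tails give

$$\mathbb E\exp\{v(w-\mathbb Ew)^2\}\le\exp(Cv\|\Theta\|_F^2),\qquad0\le v\le c.$$

For $s\le c_1$, inequality (A2) now yields

$$\log\mathbb E\exp[s\{Y_g(z)-\mathbb EY_g(z)\}]\le Cs^2\{n_g\|P(z)-\Pi\|_F^2+d\|\Theta\|_F^2\}.$$

Since $d\le n_g$, we may replace $\Theta$ by $P(z)-Q$ at the cost of increasing $C$. Add over the independent populations and apply Propositions A5(ii) and A4(i). $\square$

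*Proof of Propositions 2 and 4.* We first compare $R_2$ with $Y(\xi)$. They differ only in that $P_g$ projects onto $\Sigma_g^{1/2}\mathcal S$, while $\Pi_g(\xi)$ projects onto $G_g\mathcal S$. By Proposition A4(iii), the intersection of these subspaces has codimension at most $6j_g$ in each. Schur complements of compressions of $I+E_g$ have eigenvalues in $[\kappa^{-1},\kappa]$. Thus passing from either subspace to the intersection changes the log determinant by at most $6j_g\log\kappa$, and

$$R_2\le Y(\xi)+C\tau d. \tag{A8}$$

Next we bound the mean of $Y(\xi)$. For a real orthogonal projection $\Pi$, put $q_g(\Pi)=\operatorname{tr}(\Pi E_g)-\log\det(I+\Pi E_g)$. Then

$$Y_g(\xi)=n_g\operatorname{tr}[\{P-\Pi_g(\xi)\}E_g]+n_g[q_g\{\Pi_g(\xi)\}-q_g(Q)].$$

By Proposition A2(ii), the first terms have total mean at most $Cd$. In the Wishart case the law of $E_g$ is invariant under orthogonal conjugation, so the second terms have mean zero. In general $0\le q_g(\Pi)\le C\|\Pi E_g\Pi\|_F^2$, and Proposition A2(iii) applies. Hence

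$$\mathbb EY(\xi)\le\begin{cases}Cd&\text{in the Wishart case},\\ Chd^2&\text{in general}.\end{cases} \tag{A9}$$

It remains to bound $Y(\xi)-\mathbb EY(\xi)$ uniformly. Let $v_0$ be the volume of the operator norm unit ball in $\mathbb C^{p\times d}$. Then

$$\pi(z)=v_0^{-1}\det(I+z^*z)^{-(p+d)}$$

is a probability density (Hua, 1963). To verify this, recall that Lebesgue measure induces a density proportional to $\prod_iy_i^{p-d}\prod_{i<j}(y_i-y_j)^2$ on the eigenvalues of $z^*z$, and substitute $y_i/(1+y_i)$ for $y_i$ in the integral for $v_0$.

By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$,

$$\int_{\mathcal U}\exp[s\{Y(z)-\mathbb EY(z)\}-\psi(z)]\,\pi(z)\,dz\le e^x. \tag{A10}$$

Fix any $\mathcal S$ and restrict the integral to the ball $\|z-\xi\|<r_0$, whose volume is $r_0^{2pd}v_0$. By Proposition A5(i), $Y$ is bounded on this ball and is the real part of a holomorphic function there. The ball is invariant under $z-\xi\mapsto e^{i\theta}(z-\xi)$, so the average of $Y-\mathbb EY$ over it is $Y(\xi)-\mathbb EY(\xi)$. Jensen's inequality, (A10) and Propositions A5(iii) and A6 give

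$$s\{Y(\xi)-\mathbb EY(\xi)\}\le x+Cpd+6p\omega\rho^2+\frac{24pnD}\tau+C_1s^2\{nD+\tau d+hd(\rho^2+d/\omega)\}.$$

Choose

$$s_0=\min\Big(c_1,\frac1{8C_1}\Big),\qquad s=\frac{s_0}t,\qquad\tau=\frac{192pt}{s_0},\qquad\omega=\max\Big(1,\frac{hd}{pt^2}\Big).$$

After division by $s$, the coefficient of $nD$ is at most $1/4$. Since $\rho^2\le d$, we also have $tp\omega\rho^2\le tpd+hd\rho^2/t$ and $hd^2/(t\omega)\le tpd$. Therefore, on the event (A10), every $\mathcal S$ satisfies

$$Y(\xi)-\mathbb EY(\xi)\le nD/4+C\{t(pd+x)+hd\rho^2/t\}.$$

Combining this with (A3), (A8), (A9) and Proposition A3 proves Proposition 2.

Under the conditions of Proposition 4 we obtain (6) with an additional term $Chd^2$. Take $t=1$, use $\rho^2\le d$, and note that the left side of (6) is non-negative at $\widehat{\mathcal M}$. Together with Proposition 1, this proves Proposition 4. $\square$

*Proof of Corollary 1.* The left side of (6) is non-negative at the subspaces in question. If $t=\max\{1,(hd/p)^{1/2}\}$, then $hd\rho^2/t\le tpd$. If $\lambda>0$ and $t=\max\{1,4Chd/(n\lambda)\}$, with $C$ as in (6), then $Chd\rho^2/t\le nD/4$ by Proposition 1. Either choice gives $nD\le C'td(p+x)$ for a constant $C'$. Using the smaller of the two values of $t$ proves (7), and Proposition 1 then gives (8). $\square$

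*Proof of Proposition 3.* We begin with (10). Write $m=n_g$ and $\delta^2=3\lambda_0\le1/4$. We may let the estimator use data matrices $X_g\in\mathbb R^{m\times p}$ with independent $N(0,\Sigma_g)$ rows, where $S_g=X_g^TX_g$. Constants in this proof are absolute.

*The prior.* Let $J$ be the $d\times d$ diagonal matrix with alternating entries $\pm1$. Let $\Delta=\delta\sigma OJO^T$, where $\sigma$ is a uniform random sign and $O$ is independent and uniform on the special orthogonal group. Since $J$ commutes with a reflection, the law of $\Delta$ is invariant under all orthogonal conjugations.

Given $\mathcal S=\operatorname{span}(\beta)$, arrange the populations in pairs. Give each pair the covariance matrices $I\pm\beta\Delta\beta^T$, with an independent copy of $\Delta$ for each pair. An unpaired population has covariance matrix $I$. Then $\Sigma=I$ and $\mathcal C=\mathcal S$. Because $\Delta^2=\delta^2I$,

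$$\lambda=-h^{-1}\lfloor h/2\rfloor\log(1-\delta^2)\ge\delta^2/3.$$

These models therefore lie in $\mathcal P(\lambda_0)$. Their mixture over the copies of $\Delta$ depends on $\beta$ only through $\mathcal S$.

*The information in the mixture.* For one pair with data $X_\pm$, put $U_\pm=X_\pm\beta$, $V_\pm=X_\pm\beta_0$ and

$$\Phi_\pm=(I\pm\Delta)^{-1}-I=\frac{\delta^2I\mp\Delta}{1-\delta^2},\qquad\Theta=\frac{U_+^TU_+-U_-^TU_-}{2(1-\delta^2)}.$$

Given $\Delta$, the density relative to the standard normal law is

$$(1-\delta^2)^{-md/2}\exp\Big\{-\frac12\sum_\pm\operatorname{tr}(U_\pm\Phi_\pm U_\pm^T)\Big\}.$$

It depends on $\Delta$ only through the factor $\exp\{\operatorname{tr}(\Theta\Delta)\}$. Denoting posterior means by bars, we have $\bar\Delta=\nabla\chi(\Theta)$, where $\chi(A)=\log\mathbb E\exp\{\operatorname{tr}(A\Delta)\}$ for symmetric $A$.

An $\ell$-Lipschitz function $f$ of $O$ satisfies $\mathbb E\exp(f-\mathbb Ef)\le\exp(C\ell^2/d)$ (Meckes, 2019, Ch. 5). The function $\operatorname{tr}(AOJO^T)$ is $2\|A\|_F$-Lipschitz. Its mean, $\operatorname{tr}(A)\operatorname{tr}(J)/d$, is at most $d^{-1/2}\|A\|_F$ in absolute value. Hence $0\le\chi(A)\le C\delta^2\|A\|_F^2/d$.

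Convexity gives $\operatorname{tr}(A\bar\Delta)\le\chi(\Theta+A)-\chi(\Theta)\le\chi(\Theta+A)$. Maximizing over $\|A\|_F=\|\Theta\|_F$ shows that

$$\|\bar\Delta\|_F\le C\delta^2\|\Theta\|_F/d.$$

Given $\Delta$, the matrix $U_+^TU_+-U_-^TU_-$ has mean $2m\Delta$, and its entries have fourth central moments at most $Cm^2$. Thus $(\mathbb E\|\Theta\|_F^4)^{1/2}\le C(md^2+m^2d\delta^2)$. Also $\mathbb E\|U_\pm\|^4\le Cm^2$ because $d\le m$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|U_\pm\bar\Delta\|_F^2\le Cm^2\delta^4(1+m\delta^2/d).$$

Use this bound when $m\delta^2\le d$, and use $\|\bar\Delta\|\le\delta$ otherwise. The term $\delta^2I$ in $\Phi_\pm$ contributes at most $Cmd\delta^4$, so

$$\mathbb E\|U_\pm\bar\Phi_\pm\|_F^2\le C\min(md\delta^2,m^2\delta^4).$$

Along a smooth path of subspaces, choose bases with $\dot\beta=\beta_0v$. The score of the mixture for one pair is $-\sum_\pm\operatorname{tr}(V_\pm v\bar\Phi_\pm U_\pm^T)$. The $V_\pm$ are standard normal, and are independent of each other and of $(U_+,U_-)$. By orthogonal invariance, $\mathbb E(\bar\Phi_\pm U_\pm^TU_\pm\bar\Phi_\pm)$ is a multiple of $I_d$. The variance of the score is therefore

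$$d^{-1}\|v\|_F^2\sum_\pm\mathbb E\|U_\pm\bar\Phi_\pm\|_F^2.$$

Adding over pairs, the Fisher information along the path is at most $\mathcal I\|v\|_F^2$, where

$$\mathcal I=C\min\{n\delta^2,\;n^2\delta^4/(hd)\}. \tag{A11}$$

*Reduction to testing.* We use Assouad's method (Tsybakov, 2009, §2.7.2). Let $\eta^2=\min\{1/p,1/(16\mathcal I)\}$ and $k=d(p-d)$. Let $\Psi$ be uniform on $\{-\eta,\eta\}^{(p-d)\times d}$, and let $\mathcal S_\Psi$ be the span of $(I_d,\Psi^T)^T$. Along a path in $\Psi$,

$$\|v\|_F=\|(I+\Psi\Psi^T)^{-1/2}\dot\Psi(I+\Psi^T\Psi)^{-1/2}\|_F\le\|\dot\Psi\|_F.$$

Total variation distance is at most the $L^2$ distance between root densities. That in turn is at most half the integral of the root Fisher information along a connecting path. So two mixtures whose matrices $\Psi$ differ in one entry are at total variation distance at most $\eta\mathcal I^{1/2}\le1/4$.

Any estimator of $\Psi$ therefore gets each entry wrong with probability at least $3/8$ under the prior. Since the number of errors is at most $k$, it is at least $k/8$ with probability at least $1/4$.

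We have $\mathbb E\|\Psi\|\le C\eta p^{1/2}\le C$, so there is a constant $C_2$ with $\operatorname{pr}(\|\Psi\|\le C_2)\ge7/8$. Call such $\Psi$ good. The root sum of squared sines is a metric on subspaces. For good $\Psi$ and $\Psi'$, the distance between $\mathcal S_\Psi$ and $\mathcal S_{\Psi'}$ is

$$\|(I+\Psi'\Psi'^T)^{-1/2}(\Psi-\Psi')(I+\Psi^T\Psi)^{-1/2}\|_F\ge\|\Psi-\Psi'\|_F/(1+C_2^2).$$

Let $\widetilde\Psi$ be a good matrix whose subspace is nearest to $\widetilde{\mathcal C}$. With probability at least $1/8$, $\Psi$ is good and $\widetilde\Psi$ has at least $k/8$ errors. On this event the triangle inequality gives $\rho^2(\widetilde{\mathcal C})\ge c\eta^2k$. Since $k\ge pd/2$, (A11) proves (10).

*The information loss.* Put $\lambda_*=\{p+(hpd)^{1/2}\}/(24n)$, which is at most $1/12$, and put $\lambda_1=\max(\lambda_0,\lambda_*)$. Apply (10) at $\lambda_1$ and use Proposition 1. This gives (9) with $r(\lambda_0)$ replaced by

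$$\min\Big\{\lambda_1d,\;\frac{pd}n\Big(1+\frac{hd}{n\lambda_1}\Big)\Big\}.$$

The first entry is at least $r(0)/24\ge r(\lambda_0)/24$. If $\lambda_1=\lambda_0$, the second is at least $r(\lambda_0)$. Otherwise, with $y=(hd/p)^{1/2}$, it equals $(pd/n)\{1+24y^2/(1+y)\}\ge r(0)/2$. This proves (9). $\square$

*Proof of Corollary 2.* Let $a=p/(n\lambda_0)+hpd/(n\lambda_0)^2$. Statement (iii) is equivalent to $a\to0$. Clearly (ii) implies (i), and (10) shows that (i) implies (iii).

If (iii) holds then $n\to\infty$. Since $n=hn_g$ and $n_g\ge2C_0\log h$, also $n_g\to\infty$. Choose $x\to\infty$ so slowly that $x\le n_g/(2C_0)$ and $xa\to0$. Then (5) holds, and (8) gives $\rho^2(\widehat{\mathcal C})/d\le C(1+x)a$ with probability at least $1-4e^{-x}$. This proves (ii). $\square$
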